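# Beyond Error Splitting: A Short Proof of the Distributional CLT under Random Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the random distribution shift model, a target population arises from a source population by randomly reweighting many small cells. The distributional central limit theorem (CLT) of Jin, Egami and Rothenhäusler (2024) says that the difference between target and source sample means is then asymptotically normal, with one variance term for sampling and one for the shift. The existing proof establishes a limit theorem for each source of error, merges the two limits, and then removes a boundedness assumption.

We prove the theorem with one characteristic function calculation. Up to a vanishing error, the characteristic function of the target mean is a product of Laplace transforms of the weights. In a second-order expansion of this product, the linear term gives the sampling variance and the quadratic term gives the shift variance. The argument applies directly to square-integrable functions and invokes no other CLT.

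## 1 Introduction

When an experiment is repeated at a new site, the estimate changes for two reasons: the samples are finite, and the populations differ. In two multi-site replication projects, Jin et al. (2024) find that the observable shift in covariates, suitably standardized, tends to bound the unobservable shift in outcomes given covariates. Their theoretical explanation rests on a *distributional CLT*, which gives the limiting law of a difference in sample means when one population is a random perturbation of the other.

Their proof splits the error into a sampling part and a shift part. This is natural statistically, but the law of the first part depends on the realized shift, and much of the proof is spent on that dependence.

### 1.1 This work: both variances from one Laplace transform

We do not split the error. Given the cell weights $W_m$, the characteristic function of the scaled target mean is exactly
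$$
\Big(1+\frac{Z}{n\bar W}\Big)^n,\qquad Z=\sum_m W_mz_m,
$$
where $n$ is the sample size, $\bar W$ is the average weight, and the $z_m$ are deterministic complex numbers. For weights of mean one, this expression is close to $e^Z$. The expectation of $e^Z$ factorizes over cells, and a Taylor expansion of the factors finishes the proof.

Beyond elementary inequalities, dominated convergence and Slutsky's lemma, we use only Lévy's continuity theorem: random vectors converge in distribution to a given law if their characteristic functions converge pointwise to its characteristic function. Section 3 states the result, and Appendix A.1 contains the whole proof.

### 1.2 Scope of the paper

The theorem is due to Jin et al. (2024), and our contribution is the proof. We cover all square-integrable functions, scalar or vector-valued, under their assumptions. Their positive lower bound on the weights is not needed. We correct two misprints in their formulation, as explained in Remark 3.2. Their empirical findings are not revisited.

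### 1.3 Related work

**Distributional CLTs.** The model and the first theorem of this kind are due to Jeong and Rothenhäusler (2022, Lemma 1), whose statement also has no lower bound on the weights. Jeong and Rothenhäusler (2024) treat several correlated perturbations when the shift dominates the sampling error. The proof closest to our subject is that of Jin et al. (2024, Appendix E.1), outlined in Section 2.2. Zhang and Rothenhäusler (2025, Appendix B.1) likewise start from a limit theorem for the shifted population means and add the sampling error through a Berry–Esseen bound for bounded functions. Jin and Rothenhäusler (2026, Theorem 3) obtain the joint limit of sample means and shifted population means, by a technique they describe as similar to the earlier ones.

**Poissonization and characteristic functions.** Our ingredients are classical. Replacing a power $\varphi^n$ of a characteristic function by $e^{n(\varphi-1)}$ is the method of accompanying laws (Gnedenko and Kolmogorov, 1954). It corresponds to drawing a sample of Poisson size (Kac, 1949). The extra variance caused by a random Poisson intensity goes back to Greenwood and Yule (1920). Expanding a product of transforms to second order is the textbook route to the CLT (Billingsley, 1995, Section 27). To our knowledge, these ideas have not previously been combined to prove the distributional CLT.

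## 2 Model and Methodological Problem

### 2.1 Notation and Setup

An observation consists of a treatment $T$, covariates $X$ and unobserved effect modifiers $U$. Under the source law $P$, the treatment is independent of $(X,U)$. We write $\|\cdot\|$ for the norm of $L^2(P)$. The model has three components, indexed by $M\to\infty$.

- **Cells.** The sets $C_1,\dots,C_M$, which depend on $M$, partition the sample space of $(X,U)$ and satisfy $P(C_m)=1/M$. Let $\Pi_Mf=\sum_m\mathbb E_P[f\mid C_m]\,1_{C_m}$. We assume that $\|\Pi_Mf-f\|\to0$ for each $f(X,U)\in L^2(P)$.

- **Weights.** The weights $W_1,\dots,W_M$ are i.i.d. copies of a positive random variable $W$ with finite variance. With $\bar W=M^{-1}\sum_mW_m$, the target law $Q$ is given by
$$
\frac{dQ}{dP}=\frac{W_m}{\bar W}\quad\text{on }C_m. \tag{1}
$$
This density depends only on $(X,U)$, so $T$ keeps its law and remains independent of $(X,U)$.

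- **Samples.** Given the weights, the target sample consists of $n_Q$ i.i.d. draws from $Q$. The source sample consists of $n_P$ i.i.d. draws from $P$, independent of the weights and the target sample.

We denote the two sample averages by $\hat{\mathbb E}_Q$ and $\hat{\mathbb E}_P$. An expectation $\mathbb E$ without a subscript is over both weights and samples. Finally, we put $\tau^2=\operatorname{Var}(W)/\mathbb E[W]^2$.

### 2.2 Challenge: The Sampling Distribution Is Itself Random

The existing proof starts from
$$
\hat{\mathbb E}_Q[\psi]-\mathbb E_P[\psi]
=\underbrace{\hat{\mathbb E}_Q[\psi]-\mathbb E_Q[\psi]}_{\text{sampling error}}
+\underbrace{\mathbb E_Q[\psi]-\mathbb E_P[\psi]}_{\text{shift}} \tag{2}
$$
and proceeds in four stages:

1. For bounded $\psi$, it applies Lindeberg's CLT to the shift.
2. It applies the Berry–Esseen theorem to the sampling error given the weights, and shows that the random variance $\operatorname{Var}_Q(\psi)$ converges.
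3. It integrates the conditional approximation over the weights to merge the two limits.
4. It passes from bounded to square-integrable $\psi$ by truncation.

A conditional Lindeberg theorem could replace Berry–Esseen here. One would still need two triangular-array CLTs, control of a random variance and a random Lindeberg sum, and the merging step. These tasks all come from the split (2), which our proof avoids.

## 3 The Role of the Laplace Transform

### 3.1 Theoretical Analysis: The Distributional CLT

**Theorem 3.1** (Distributional CLT; Jin et al., 2024). *In the model of Section 2.1, suppose that $n_P/M\to\rho_P$ and $n_Q/M\to\rho_Q$, with $\rho_P,\rho_Q\in(0,\infty)$. Let $\psi(T,X,U)$ be $\mathbb R^d$-valued and square-integrable under $P$, and set*
$$
s_n^2=\Big(\frac1{n_P}+\frac1{n_Q}\Big)\operatorname{Var}_P(\psi)+\delta_M^2\operatorname{Var}_P\big(\mathbb E_P[\psi\mid X,U]\big),
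\qquad \delta_M^2=\frac{\tau^2}{M}.
$$
*Then $\sqrt M\big(\hat{\mathbb E}_Q[\psi]-\hat{\mathbb E}_P[\psi]\big)\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma=\lim Ms_n^2$. If $\operatorname{Var}_P(\psi)$ is nonsingular, so that $s_n^{-1}=(s_n^2)^{-1/2}$ is defined, then*
$$
s_n^{-1}\big(\hat{\mathbb E}_Q[\psi]-\hat{\mathbb E}_P[\psi]\big)\xrightarrow{d}\mathcal N(0,I_d).
$$

**Remark 3.2.** The December 2024 version of Jin et al. (2024) prints $\mathbb E[W^2]$ in place of $\operatorname{Var}(W)$ in the theorem's definition of $\delta_M^2$. Its proof uses $\operatorname{Var}(W)$, which is the correct constant: constant weights give $Q=P$ and cannot add variance. Also, its display defining $Q(E)$ has $P(E\mid C_m)$ where $P(E\cap C_m)$ is needed for total mass one. Equation (1) is the normalized definition.

**Why the two variances add.** Suppose that $\psi$ is scalar and centered and that $\mathbb E[W]=1$. The quantity $e^Z$ of Section 1.1 describes an experiment in which cell $m$ receives a Poisson number of observations with mean $n_QW_m$. In that experiment the cells are independent even after averaging over the weights. The proof shows that
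$$
\mathbb E[e^Z]=\prod_m\mathbb E[e^{z_mW}]
=\exp\Big\{\underbrace{\sum_mz_m}_{\text{sampling}}+\underbrace{\frac{\tau^2}2\sum_mz_m^2}_{\text{shift}}+o(1)\Big\}.
$$
The two variance terms of the target mean thus come from the first two cumulants of $W$. Both sums are deterministic, so no moment of $\psi$ under $Q$ has to be controlled.

### 3.2 Joint Limits and Other Regimes

The same calculation recovers the joint law of the two terms in (2), and it does not require $n_Q$ and $M$ to be proportional. For the proportional regime, compare Jin and Rothenhäusler (2026, Theorem 3).

**Proposition 3.3.** *Let $n_Q\to\infty$, and let $r=r_M>0$ satisfy $r^2/n_Q\to a$ and $r^2/M\to b$, with $a,b\in[0,\infty)$. For real $\psi\in L^2(P)$, the pair*
$$
r\big(\hat{\mathbb E}_Q[\psi]-\mathbb E_Q[\psi],\ \mathbb E_Q[\psi]-\mathbb E_P[\psi]\big)
$$
*converges in distribution to two independent centered normal variables with variances $a\operatorname{Var}_P(\psi)$ and $b\tau^2\operatorname{Var}_P(\mathbb E_P[\psi\mid X,U])$.*

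The proof is in Appendix A.2. The proposition is not used to prove Theorem 3.1.

## 4 Discussion

The proof works because $\mathbb E_Q[e^{iu\psi}]$ is linear in the weights, apart from the normalizer $\bar W$. Raising it to the power $n_Q$ gives approximately the exponential of a linear form, which independence lets us average exactly.

The argument also shows where the treatment enters. Since the cells resolve only $(X,U)$, the projection $\Pi_M\psi$ converges to $\mathbb E_P[\psi\mid X,U]$, whose variance is at most that of $\psi$. This is the inequality that Jin et al. (2024) use to compare conditional and covariate shift. We obtain no rate of convergence, which would require quantitative assumptions on the partitions and on the tails of $\psi$ and $W$.

## A Technical details and proofs

### A.1 Proof of Theorem 3.1

We use one form of Taylor's formula. If $V$ is real and square-integrable, and $z\to0$ through complex values with $\operatorname{Re}(zV)\le0$ almost surely, then
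$$
\mathbb E[e^{zV}]=1+z\,\mathbb E[V]+\tfrac12z^2\,\mathbb E[V^2]+o(|z|^2). \tag{3}
$$
Indeed, $e^{zV}=1+zV+z^2V^2\int_0^1(1-s)e^{szV}ds$. The integral has modulus at most $1/2$ and tends to $1/2$, so dominated convergence gives (3).

Rescaling $W$ and centering $\psi$ do not change the statement, so assume $\mathbb E[W]=1$ and $\mathbb E_P[\psi]=0$. Take $\psi$ scalar for now. Put $h=\mathbb E_P[\psi\mid X,U]$, $n=n_Q$ and $u=\sqrt M/n$, so that $u\to0$. Define
$$
z_m=n\,\mathbb E_P\big[(e^{iu\psi}-1)1_{C_m}\big],\qquad Z=\sum_{m=1}^MW_mz_m. \tag{4}
$$
Note that $\operatorname{Re}z_m\le0$.

**Step 1: The coefficients.** Since $nu^2\to1/\rho_Q$, formula (3) gives
$$
\sum_mz_m=n\big(\mathbb E_P[e^{iu\psi}]-1\big)\to-\frac{\|\psi\|^2}{2\rho_Q}. \tag{5}
$$
Let $g=(e^{iu\psi}-1)/u$, so that $z_m=M^{-1/2}\,\mathbb E_P[g\mid C_m]$. We have $|g|\le|\psi|$ and $g\to i\psi$ pointwise, hence in $L^2(P)$. The map $\Pi_M$ is a contraction, and $\Pi_M\psi=\Pi_Mh\to h$ by the tower property and the assumption on the cells. Therefore $\Pi_Mg\to ih$ in $L^2(P)$, and
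$$
\sum_mz_m^2=\mathbb E_P\big[(\Pi_Mg)^2\big]\to-\|h\|^2. \tag{6}
$$
By Jensen's inequality, $|z_m|^2\le\mathbb E_P[\psi^21_{C_m}]$. As $\psi^2$ is integrable and $P(C_m)=1/M$, this bound tends to zero uniformly in $m$. Thus
$$
\sum_m|z_m|^2\le\|\psi\|^2,\qquad\max_m|z_m|\to0. \tag{7}
$$

**Step 2: Averaging over the sample.** By (1), $\mathbb E_Q[e^{iu\psi}]=1+Z/(n\bar W)$. The target draws are i.i.d. given the weights, so
$$
\mathbb E\Big[e^{i\sqrt M\,\hat{\mathbb E}_Q[\psi]}\,\Big|\,W_1,\dots,W_M\Big]=\Big(1+\frac Z{n\bar W}\Big)^n. \tag{8}
$$
By Chebyshev's inequality, $\bar W\to1$ in probability. By (5) and (7), $\mathbb E|Z|^2=|\sum_mz_m|^2+\tau^2\sum_m|z_m|^2$ is bounded, so $Z$ is bounded in probability. Since $(1+z/n)^n\to e^z$ uniformly on bounded sets, the difference between (8) and $e^Z$ tends to zero in probability.

Both quantities have modulus at most one, because (8) is a conditional characteristic function and $\operatorname{Re}Z\le0$. Bounded convergence and independence of the weights give
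$$
\mathbb E\big[e^{i\sqrt M\,\hat{\mathbb E}_Q[\psi]}\big]=\mathbb E[e^Z]+o(1)=\prod_m\mathbb E[e^{z_mW}]+o(1). \tag{9}
$$

**Step 3: Expanding the product.** By (3) and $\log(1+x)=x-x^2/2+O(|x|^3)$,
$$
\log\mathbb E[e^{zW}]=z+\tfrac12\tau^2z^2+o(|z|^2)\qquad\text{as }z\to0,\ \operatorname{Re}z\le0.
$$
Sum this over $z=z_1,\dots,z_M$. By (7), the remainders total $o(1)$. Hence (5), (6) and (9) yield
$$
\mathbb E\big[e^{i\sqrt M\,\hat{\mathbb E}_Q[\psi]}\big]\to\exp\Big\{-\frac{\|\psi\|^2}{2\rho_Q}-\frac{\tau^2\|h\|^2}2\Big\}. \tag{10}
$$

**Conclusion.** The source sample is the special case $W\equiv1$, so (10) holds for $\hat{\mathbb E}_P$ with $\rho_P$ in place of $\rho_Q$ and $\tau=0$. Now let $\psi$ be $\mathbb R^d$-valued and fix $t\in\mathbb R^d$. Apply (10) to $t^\top\psi$ for the target and to $-t^\top\psi$ for the source. The two samples are independent, so
$$
\mathbb E\exp\Big\{i\,t^\top\sqrt M\big(\hat{\mathbb E}_Q[\psi]-\hat{\mathbb E}_P[\psi]\big)\Big\}\to e^{-t^\top\Sigma t/2},
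$$
where $\Sigma=(\rho_P^{-1}+\rho_Q^{-1})\operatorname{Var}_P(\psi)+\tau^2\operatorname{Var}_P(\mathbb E_P[\psi\mid X,U])=\lim Ms_n^2$. Lévy's continuity theorem gives the first claim. If $\operatorname{Var}_P(\psi)$ is nonsingular, then $(Ms_n^2)^{-1/2}\to\Sigma^{-1/2}$, and Slutsky's lemma gives the second. ∎

### A.2 Proof of Proposition 3.3

Assume again that $\mathbb E[W]=1$, and let $\psi,\phi\in L^2(P)$ be real and centered. Define $z_m$, $Z$ and $g$ as above, now with $u=r/n$. We still have $u\to0$, since $nu^2\to a$. Put
$$
y_m=ir\,\mathbb E_P[\phi1_{C_m}],\qquad Z'=\sum_mW_my_m.
$$
Then $\sum_my_m=0$, $ir\,\mathbb E_Q[\phi]=Z'/\bar W$, and $z_m+y_m=(r/M)\,\mathbb E_P[g+i\phi\mid C_m]$. The calculations of Step 1 give
$$
\sum_mz_m\to-\frac a2\|\psi\|^2,\qquad
\sum_m(z_m+y_m)^2\to-b\,\big\|\mathbb E_P[\psi+\phi\mid X,U]\big\|^2,
$$
$$
|z_m|^2+|y_m|^2\le\frac{r^2}M\,\mathbb E_P\big[(\psi^2+\phi^2)1_{C_m}\big].
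$$
In particular, $Z$ and $Z'$ are bounded in probability. Since $Z'$ is purely imaginary, the bounded convergence argument of Step 2 applies:
$$
\mathbb E\big[e^{ir(\hat{\mathbb E}_Q[\psi]+\mathbb E_Q[\phi])}\big]
=\mathbb E\Big[e^{Z'/\bar W}\Big(1+\frac Z{n\bar W}\Big)^n\Big]
=\mathbb E[e^{Z+Z'}]+o(1).
$$
By Step 3 with coefficients $z_m+y_m$, this converges to
$$
\exp\Big\{-\frac a2\|\psi\|^2-\frac{b\tau^2}2\big\|\mathbb E_P[\psi+\phi\mid X,U]\big\|^2\Big\}.
$$
Finally, replace $(\psi,\phi)$ by $(s\psi,(t-s)\psi)$ for $s,t\in\mathbb R$. The expectation becomes the characteristic function at $(s,t)$ of the pair in the proposition, and its limit becomes $\exp\{-as^2\|\psi\|^2/2-b\tau^2t^2\|h\|^2/2\}$. Lévy's continuity theorem completes the proof. ∎
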